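# THE PRICE OF FORGETTING: MEMORY LOWER BOUNDS FOR REINFORCEMENT LEARNING UNDER BOUNDED ACTION INFLUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an almost exogenous Markov decision process, an action $a$ moves the exogenous transition law by at most $\varepsilon|a|$ in $\ell_1$, and each episode has an action budget $\bar X$. For a $d$-dimensional linear-mixture reference kernel, the known regret guarantee over $K$ episodes of length $H$ multiplies the impact term $\varepsilon\bar XHK$ by a factor of order at least $\sqrt d$. We show that this factor is a cost of limited memory. On finite spaces, replaying all stored traces gives impact term $2\varepsilon\bar XHK$, while a weighted form of Exogenous Value-Targeted Regression gives $\widetilde O(\sqrt d\,\varepsilon\bar XHK)$ with $\widetilde O(d^2)$ bits. Our main results are unconditional lower bounds matching both ends, among guarantees whose statistical term is $\widetilde O(\mathrm{poly}(d)\sqrt K)$. With $\widetilde O(\mathrm{poly}(d))$ bits, the exponent $1/2$ of $d$ cannot be lowered. An impact term with only logarithmic dependence on $d$ requires $K^{1-o(1)}$ bits in the worst case. The hard instances have large $d$ and polynomially small $\varepsilon\bar X$, and allow the budget to be spent in one step.

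## 1 INTRODUCTION

An exogenous trace observed under one policy can be replayed under any other. This is the main statistical advantage of exogenous Markov decision processes (Exo-MDPs) (Sinclair et al., 2023; Wan et al., 2024; Liang et al., 2026). Replay, however, needs a record of the traces. Model-based learners usually keep only counts or regression statistics.

The paper *Almost Exogenous* (Anonymous, 2027), cited below as [AE], lets actions weakly influence the exogenous process. For a linear-mixture reference kernel, its algorithm Exo-VTR-ε has leading regret terms

$$\widetilde O\big((d+B_\theta\sqrt d)\sqrt{H^3K}\big)+O(\varepsilon\bar XHK)+\widetilde O\big(\varepsilon K\sqrt{d\,a_{\max}\bar XH^3}\big),$$

where $a_{\max}$ is a per-step cap and $B_\theta$ bounds the mixture parameter. One may take $\bar X\le Ha_{\max}$, so the last term is at least of order $\sqrt d\,\varepsilon\bar XHK$. The lower bounds in [AE] concern particular planners and do not address the dependence on $d$.

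In misspecified linear bandits, a factor $\sqrt d$ arises because a good action can hide among actions that were never tried. That explanation is unavailable here, since one trace evaluates every policy up to a bias of $O(\varepsilon\bar XH)$. We therefore ask:

*Can the factor $\sqrt d$ be removed from the impact term, and what must a learner spend to remove it?*

The factor can be removed, and doing so requires keeping almost as much information as the data contain. Our contributions are as follows.

**Guarantees with and without replay.** Weighting each regression sample according to the size of its action gives impact term $\widetilde O(\sqrt d\,\varepsilon\bar XHK)$, with $\widetilde O(d^2)$ bits and no per-step cap (Theorem 1). This improves the cap-free bound of [AE] by a factor $\sqrt H$. As a baseline, a standard covering argument gives impact term $2\varepsilon\bar XHK$ when all traces are stored (Theorem 2).

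**The exponent one half is optimal for small memory.** Fix $N$ and $\delta>0$. Let $d$ be large, let $\varepsilon\bar X$ be a sufficiently small inverse power of $d$, and let $1\le K(\varepsilon\bar X)^2\le d^N$. Then every learner with $d^N$ bits has worst-case regret at least $d^{1/2-\delta}\varepsilon\bar XHK$ (Theorem 3). The learner may use unlimited computation, know $\varepsilon$, and model the influence explicitly.

**A dimension-free price needs almost linear memory.** In the same range of $K(\varepsilon\bar X)^2$, with $K$ a suitable power of $d$, even $K^{1-\delta}$ bits leave a factor $d^c$, where $c=c(N,\delta)>0$ (Theorem 4).

## 2 RELATED WORK

**Learning with exogenous structure.** Sinclair et al. (2023) learn from stored exogenous traces. Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) give regret guarantees under exact exogeneity. The influence model, the simulation bound and the contaminated regression analysis used here come from [AE].

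**Misspecification and value-targeted regression.** Du et al. (2020) and Lattimore et al. (2020) show that amplification of misspecification by roughly $\sqrt d$ can be unavoidable with polynomially many samples. Theorem 2 rules out such an obstruction in our setting. Value-targeted regression is due to Jia et al. (2020) and Ayoub et al. (2020), and Li & Yang (2024) analyze it under misspecification. Zhou et al. (2021) weight its samples by variance, whereas our weights depend on the action.

**Memory and robustness.** Dagan & Shamir (2018) and Dudeja & Hsu (2024) obtain memory lower bounds by dividing a stream into blocks. Dudeja and Hsu also linearize the likelihood ratio and treat distributions with matching low-order moments. Lemma 11 follows their strategy.

Contamination that matches low-order moments was used by Diakonikolas et al. (2017) for statistical query lower bounds. A recent preprint (arXiv:2612.42591) proves a memory–sample tradeoff for robust Gaussian mean testing. For Gaussian means, nearly linear memory loses at most a factor $O(\sqrt{\log(1/\epsilon)})$ at contamination level $\epsilon$ (Diakonikolas et al., 2022). In our model the loss is polynomial in the dimension. We know of no earlier result that determines its exponent.

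**The analytic construction.** Our perturbation adapts the proxy kernel in Bourgain and Milman's proof of Pisier's inequality, in the higher-degree form given by Iyer et al. (2021). Lemma 9 is theirs. We place this kernel on sparse sign vectors and use it as an action's influence.

## 3 SETTING

We use the model of [AE] with finite endogenous, exogenous and action spaces $\mathcal X$, $\Xi$ and $\mathcal A\subset\mathbb R$. There are $K$ episodes of horizon $H\ge2$, with a fixed initial state. The rewards $r_h(x,a,\xi)\in[0,1]$ and the updates $x_{h+1}=f_h(x_h,a_h,\xi_{h+1})$ are known. The exogenous successor has law $P_\varepsilon(\cdot\mid\xi_h,x_h,a_h)$. The reference model uses $P_0(\cdot\mid\xi_h)$ instead. We keep the assumption labels of [AE].

**Assumption A1L (Linear-mixture reference kernel).** *$P_0(\xi'\mid\xi)=\langle\phi(\xi',\xi),\theta^\star\rangle$, where $\phi$ is a known map into $\mathbb R^d$ and $\|\theta^\star\|_2\le B_\theta$. For every $g:\Xi\to[0,1]$, the vector $\psi_g(\xi):=\sum_{\xi'}\phi(\xi',\xi)g(\xi')$ has norm at most one.*

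**Assumption A2 (Bounded action influence).** *$\|P_\varepsilon(\cdot\mid\xi,x,a)-P_0(\cdot\mid\xi)\|_1\le\varepsilon|a|$ for all $(\xi,x,a)$.*

**Assumption A3 (Action budget).** *The known, nonempty feasible action sets enforce $\sum_h|a_h|\le\bar X$ along every exogenous trace, where $\bar X>0$.*

We impose no separate per-step cap. Throughout, the total influence is

$$\eta:=\varepsilon\bar X.$$

**Values and regret.** Write $V_\varepsilon^\pi$ and $V_0^\pi$ for initial-state values in the actual and reference models. A star denotes the optimum over admissible policies. Then $\mathrm{Regret}(K)=\sum_{k\le K}(V_\varepsilon^\star-V_\varepsilon^{\pi_k})$.

**Definition 1 ($B$-bit learner).** The learner carries a state $\mathsf m_k\in\{0,1\}^B$ between episodes, with $\mathsf m_0$ fixed. Its policy $\pi_k$ is a function of $\mathsf m_{k-1}$. Its next state is a function of $\mathsf m_{k-1}$ and the trajectory of episode $k$. Both functions may depend arbitrarily on $k$, on a random seed, and on all problem data other than $\theta^\star$, $P_0$ and $P_\varepsilon$.

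Computation, working space within an episode, random bits and the known model are thus free. Only information retained from past episodes is charged.

## 4 NEAR-EXOGENOUS LEARNING WITH AND WITHOUT REPLAY

**Estimator and confidence radius.** Consider a transition $t$ at stage $h<H$ of episode $k$. As in [AE], set

$$V_t(\xi')=\overline V_{k,h+1}(f_h(x_t,a_t,\xi'),\xi'),\qquad \psi_t=\psi_{V_t}(\xi_t),\qquad y_t=V_t(\xi_{t+1}),$$

with $\overline V$ defined below. Large actions produce the most biased samples, so we introduce the weight

$$u_t=(1+H|a_t|/\bar X)^{-1/2}.$$

Round each coordinate of $u_t\psi_t/H$ and $u_ty_t/H$ toward zero, to a multiple of $\varrho=1/\lceil KH\sqrt d(1+B_\theta)\rceil$. Call the results $\widetilde\psi_t$ and $\widetilde y_t$. The learner stores only

$$\Sigma_k=I+\sum_t\widetilde\psi_t\widetilde\psi_t^\top,\qquad \mathbf b_k=\sum_t\widetilde\psi_t\widetilde y_t,$$

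where the sums cover episodes before $k$. Put

$$\widehat\theta_k=\Sigma_k^{-1}\mathbf b_k,\qquad \Gamma=d\ln(1+KH/d),\qquad \beta=B_\theta+2\sqrt\Gamma+\tfrac\eta2\sqrt{K/H}.$$

**Optimistic backup.** Start from $\overline V_{k,H+1}=0$. Let $\psi$ be the feature at $\xi$ of the function $\overline V_{k,h+1}(f_h(x,a,\cdot),\cdot)$. Score the action $a$ by

$$r_h(x,a,\xi)+\psi^\top\widehat\theta_k+\beta\|\psi\|_{\Sigma_k^{-1}},$$

clipped to $[0,H-h+1]$. The largest feasible score defines $\overline V_{k,h}$, and $\pi_k$ is greedy. We call this *weighted Exo-VTR*.

**Theorem 1 (Small memory).** *Under A1L, A2 and A3, weighted Exo-VTR uses $O(d^2\log(dHK(1+B_\theta)))$ bits and satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\le 12(B_\theta+2\sqrt\Gamma)\sqrt{\Gamma H^3K}+H+(1+6\sqrt\Gamma)\,\eta HK.$$

**Pure exploitation by replay.** Consider the parameters of norm at most $B_\theta$ that define probability kernels. Let $\mathcal N$ be a maximal $1/(HK)$-separated subset, so $|\mathcal N|\le(1+2B_\theta HK)^d$. For each $\theta\in\mathcal N$, fix a deterministic optimal policy $\pi_\theta$ of the corresponding exogenous model. The *replay learner* stores all traces and plays the $\pi_\theta$ with the largest total return on them.

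**Theorem 2 (Full memory).** *Under A1L, A2 and A3, the replay learner uses $KH\lceil\log_2|\Xi|\rceil$ bits and satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\le H\sqrt{8K\ln(2K^2|\mathcal N|)}+4H+2\eta HK.$$

Appendix A proves both theorems. Neither asserts computational efficiency.

## 5 LOWER BOUNDS

A *family* is a finite set of instances that share all known data and satisfy A1L with $B_\theta=2$, A2 and A3. Maxima below range over the family. All statements hold for every $H\ge2$ and $\bar X>0$, with constants independent of both.

**A hidden-sign family.** Fix integers $1\le q\le m\le\ell\le n$. Let $\mu$ be uniform on the set $\mathcal W$ of vectors in $\{-1,0,1\}^n$ with exactly $\ell$ nonzero entries. For $u:\mathcal W\to[-1,1]$, define

$$\mathsf Q[u](w,y)=\tfrac12\mu(w)(1+yu(w)),\qquad y\in\{-1,1\}.$$

Instances are indexed by $v\in\{-1,1\}^n$. The exogenous process starts at $\xi_\circ$ and moves to an absorbing state $(w,y)$ according to

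$$P_0(\cdot\mid\xi_\circ)=\mathsf Q[g_v],\qquad P_\varepsilon(\cdot\mid\xi_\circ,x,a)=\mathsf Q\big[g_v-(a/\bar X)D_v\big].\tag{1}$$

Here $g_v$ is a homogeneous polynomial of degree $q$. The perturbation $D_v$ has the same coefficients as $g_v$ through degree $m$, but its $L_1(\mu)$ norm can be much smaller. Appendix B.1 constructs both.

The endogenous state is an inventory, with $x_1=\bar X$ and $x_{h+1}=x_h-a_h$. At stage one, the learner plays either $0$ or one of $2^n$ distinct amounts $a^{(v')}\in[(1-\eta)\bar X,\bar X]$, indexed by $v'\in\{-1,1\}^n$. Afterwards only $0$ is feasible. Following $a^{(v')}$, each stage $h\ge2$ pays

$$\tfrac12\big(1+y\,\mathrm{sgn}\,g_{v'}(w)\big).\tag{2}$$

The inventory identifies $v'$, so this is a function of the state. All other rewards are zero.

**Theorem 3 (Polynomial memory).** *Fix $\delta\in(0,\frac12)$ and an integer $N\ge1$. There are integers $C,d_0$ with the following property. If*

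$$d\ge d_0,\qquad 0<\eta\le d^{-C},\qquad 1\le K\eta^2\le d^N,$$

*then there is a family of dimension $d$ on which every learner with at most $d^N$ bits satisfies*

$$\max\mathbb E[\mathrm{Regret}(K)]\ge d^{1/2-\delta}\,\eta HK.$$

*Its spaces $\Xi,\mathcal X,\mathcal A$ have size at most $d^C$.*

For example, take $N\ge3$, $\eta=d^{-C}$ and $K\eta^2=d^N$, with $H$ fixed and $d\to\infty$. On this family, the best worst-case regret with $d^N$ bits lies between $d^{1/2-\delta}\eta HK$ and $O(\sqrt{d\log d})\,\eta HK$. Replay has regret at most $(2+o(1))\eta HK$.

**Theorem 4 (Sublinear memory).** *Fix $\delta\in(0,1)$ and an integer $N\ge1$, and put $C=\lceil(3N+4)/\delta\rceil$. There are $c>0$ and $d_0$ with the following property. If*

$$d\ge d_0,\qquad K=d^C,\qquad 1\le K\eta^2\le d^N,$$

*then there is a family of dimension $d$ on which every learner with at most $K^{1-\delta}$ bits satisfies*

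$$\max\mathbb E[\mathrm{Regret}(K)]\ge d^c\,\eta HK.$$

*Its spaces have size $d^{O_{N,\delta}(1)}$.*

**Consequences for regret guarantees.** Fix $H\ge2$ and $B_\theta=2$, and write $\mathcal L=\ln(2dK|\Xi||\mathcal X||\mathcal A|)$. Say that a method has *exponents* $(\alpha,\nu)\in[0,\infty)^2$ if, for some integer $p\ge1$, it uses $O((d\mathcal L)^pK^\nu)$ bits and guarantees

$$\mathbb E[\mathrm{Regret}(K)]=O\big((d\mathcal L)^p\sqrt K+d^\alpha\mathcal L^p\,\eta K\big)$$

on all instances of Section 3.

**Corollary 5.** *The exponents $(\frac12,0)$ and $(0,1)$ are attainable. Every attainable pair with $\nu=0$ has $\alpha\ge\frac12$. Every attainable pair with $\alpha=0$ has $\nu\ge1$.*

For exponentially small influence, the loss $d^\delta$ in Theorem 3 becomes a logarithm.

**Proposition 6.** *Let $0<\eta\le2^{-d}$, $K\eta^2\ge1$ and $B\ge1$. Suppose that $m:=\lceil\log_2(10^4BK\eta^2)\rceil\le\sqrt d/72$. Then there is a family of dimension $d$ on which every $B$-bit learner satisfies*

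$$\max\mathbb E[\mathrm{Regret}(K)]\ge\frac{\sqrt d}{144\,m}\,\eta HK.$$

**Proof sketch.** Knowing $v$ is worth about $\|g_v\|_1/2$ per stage. The influence changes this by at most $\eta/2$. Yet every rewarding action almost cancels the terms of degree at most $m$ in the observed law. The remaining signal $g_v-D_v$ is spread, as $v$ varies, over many nearly orthogonal directions. We show that a $B$-bit summary of a block of episodes retains little of it. The zero action gives uncontaminated samples, but collecting enough of them costs more than the asserted regret.

**What the separation isolates.** The family has one random transition per episode, and its influence is exactly linear in the action. Once $K\eta^2\gg d\log(HK)$, the traces contain enough information for regret $O(\eta HK)$, by Theorem 2. The additional regret is caused by discarding that information.

## 6 CONCLUSION AND LIMITATIONS

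The exponent of $d$ in the impact term of [AE] is optimal among learners with $\widetilde O(\mathrm{poly}(d))$ memory and statistical term $\widetilde O(\mathrm{poly}(d)\sqrt K)$. Replay removes the factor. No method with such a statistical term can do so with polynomially less than linear memory in $K$.

The lower bounds are worst-case statements, and their instances depend on $\varepsilon$. They use $a_{\max}=\bar X$ and do not cover a much smaller cap. They also do not exclude small-memory learners with a much longer burn-in. The optimal $\alpha$ for $0<\nu<1$ remains open.

## A PROOFS FOR THE UPPER BOUNDS

### A.1 The simulation gap

The following is the trace form of [AE, Lemma 7].

**Lemma 7.** *Under any deterministic admissible policy $\pi$, the actual and reference laws of the exogenous trace are within total variation $\eta/2$. Consequently $|V_\varepsilon^\pi-V_0^\pi|\le\eta H/2$ and $|V_\varepsilon^\star-V_0^\star|\le\eta H/2$.*

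*Proof.* Couple the transitions maximally until the traces first differ. The probability that this happens at transition $h$ is at most $\varepsilon\,\mathbb E|a_h|/2$. By A3 these probabilities sum to at most $\eta/2$. The return is a function of the trace with values in $[0,H]$, and both models have deterministic optimal policies. □

### A.2 Proof of Theorem 1

The stored entries are multiples of $\varrho^2$ of magnitude at most $1+KH$, which gives the memory bound. Note that $\Gamma\ge\ln(1+KH)>1$. If $K<H\Gamma$, the trivial bound $HK\le\sqrt{\Gamma H^3K}$ suffices. Assume therefore that $K\ge H\Gamma$.

Within each episode, A3 gives

$$\sum_tu_t^2a_t^2\le\frac{\bar X}{H}\sum_t|a_t|\le\frac{\bar X^2}{H},\qquad \sum_tu_t^{-2}\le2H.\tag{3}$$

Also $\|\widetilde\psi_t\|_2\le1$, so $\ln\det\Sigma_{K+1}\le\Gamma$.

*Step 1: confidence.* Write $\widetilde y_t=\widetilde\psi_t^\top\theta^\star+\omega_t+\zeta_t$, where $\omega_t$ is $u_ty_t/H$ minus its conditional mean before the successor draw. Then $\widetilde\psi_t$ is predictable and $\omega_t$ is conditionally $\frac12$-sub-Gaussian. By A2 and the choice of $\varrho$,

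$$|\zeta_t|\le\tfrac12\varepsilon u_t|a_t|+\frac1{KH}.$$

Thus (3) gives $(\sum_t\zeta_t^2)^{1/2}\le\frac\eta2\sqrt{K/H}+1$.

The self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) gives, with probability at least $1-1/K$ and for all $k$,

$$\Big\|\sum_t\widetilde\psi_t\omega_t\Big\|_{\Sigma_k^{-1}}\le\tfrac12\sqrt{\ln\det\Sigma_k+2\ln K}\le\sqrt\Gamma.$$

Since $\sum_t\widetilde\psi_t\widetilde\psi_t^\top\preceq\Sigma_k$, Cauchy–Schwarz gives $\|\sum_t\widetilde\psi_t\zeta_t\|_{\Sigma_k^{-1}}\le(\sum_t\zeta_t^2)^{1/2}$. Regularization contributes at most $B_\theta$. Hence, on the same event,

$$\|\widehat\theta_k-\theta^\star\|_{\Sigma_k}\le\beta.\tag{4}$$

*Step 2: optimism and recursion.* Condition on a history before episode $k$ for which (4) holds. Each unclipped score exceeds the reference backup of $\overline V_{k,h+1}$ by an amount in $[0,2\beta\|\psi\|_{\Sigma_k^{-1}}]$. The lower clip is therefore inactive, and backward induction shows that $\overline V_{k,h}$ dominates the optimal reference value.

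Replacing $P_0$ by $P_\varepsilon$ changes a backup by at most $\varepsilon|a|H/2$. Telescoping under the actual law and applying Lemma 7 gives

$$V_\varepsilon^\star-V_\varepsilon^{\pi_k}\le\eta H+2\beta\,\mathbb E\Big[\sum_{t\in k}\|\psi_t\|_{\Sigma_k^{-1}}\ \Big|\ \text{history}\Big].\tag{5}$$

Here $t\in k$ ranges over the transitions of episode $k$. The feature at stage $H$ is zero.

*Step 3: the potential.* Let $Z_k=\sum_{t\in k}\|\widetilde\psi_t\|_{\Sigma_k^{-1}}^2\le H$. For positive semidefinite $G$ we have $\det(I+G)\ge1+\operatorname{tr}G$. Hence $\sum_k\ln(1+Z_k)\le\Gamma$.

At most $\Gamma/\ln2$ episodes have $Z_k>1$, and the others satisfy $Z_k\le2\ln(1+Z_k)$. Therefore

$$\sum_k\sqrt{Z_k}\le\sqrt{2K\Gamma}+\frac{\sqrt H\,\Gamma}{\ln2}\le3\sqrt{K\Gamma}.$$

Rounding moves each feature by at most $1/(KH)$. By (3) and Cauchy–Schwarz,

$$\sum_k\sum_{t\in k}\|\psi_t\|_{\Sigma_k^{-1}}\le H\sqrt{2H}\sum_k\sqrt{Z_k}+\sqrt2H\le6\sqrt{\Gamma H^3K}.$$

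Sum (5), add $H$ for the failure event, and substitute $\beta$. □

### A.3 Proof of Theorem 2

Let $G_j(\theta)\in[0,H]$ be the return of $\pi_\theta$ replayed on trace $j$. By Lemma 7, its conditional mean given earlier episodes is within $\eta H/2$ of $V_0^{\pi_\theta}$. Put $\iota=\ln(2K^2|\mathcal N|)$. Azuma–Hoeffding and a union bound give, with probability at least $1-1/K$,

$$\Big|\frac1k\sum_{j\le k}G_j(\theta)-V_0^{\pi_\theta}\Big|\le\frac{\eta H}2+H\sqrt{\frac\iota{2k}}\qquad(k\le K,\ \theta\in\mathcal N).$$

By A1L, corresponding rows of two mixture kernels are within total variation $\|\theta-\theta'\|_2$. Some member of $\mathcal N$ therefore has a trace law within $1/K$ of the reference law. It follows that $\max_\theta V_0^{\pi_\theta}\ge V_0^\star-2H/K$.

Greedy selection and two further uses of Lemma 7 give

$$V_\varepsilon^\star-V_\varepsilon^{\pi_{k+1}}\le2\eta H+H\sqrt{2\iota/k}+2H/K.$$

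Sum over $k<K$. The first episode and the failure event each contribute at most $H$. □

## B PROOFS FOR THE LOWER BOUNDS

All three lower bounds follow from one statement.

**Proposition 8.** *Let $1\le q\le m\le\ell\le n$, $d\ge1+\binom nq$, $B\ge1$ and $K\eta^2\ge1$. Define*

$$A=\Big(\frac{\sqrt{q\ell}}{9m}\Big)^q,\qquad \sigma=2^{\ell/2}\eta,\qquad \lambda=(\ell/n)^{m/2}\eta.$$

*Suppose that $A\ge4$ and*

$$KB\lambda^2\le10^{-4},\tag{6}$$

$$K\sqrt{Bn}\,\sigma^3\le10^{-4}.\tag{7}$$

*Then (1)–(2) define a family of dimension $d$ on which every $B$-bit learner has $\max\mathbb E[\mathrm{Regret}(K)]\ge A\eta HK/8$.*

Its hypotheses are in force through Appendix B.4. Since $K\eta^2\ge1$, condition (7) implies

$$2^\ell\eta\le10^{-4},\qquad \sqrt{Bn}\,\sigma\le10^{-4}.\tag{8}$$

Norms and inner products of functions on $\mathcal W$ refer to $\mu$. The symbol $\mathbb E_v$ averages over uniform $v\in\{-1,1\}^n$.

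### B.1 The perturbation

**Lemma 9 (Filter; see Iyer et al., 2021, Theorem 7).** *There is a signed measure $\kappa$ on $[-1,1]$, with $|\kappa|([-1,1])\le1$, whose moments $\kappa_j=\int\rho^j\,d\kappa(\rho)$ satisfy*

$$\kappa_q=\Big(\frac q{em}\Big)^q,\qquad \kappa_j=0\quad(0\le j\le m,\ j\ne q).$$

*Proof.* Let $P$ be a real polynomial of degree at most $m$, bounded by one on $[-1,1]$. By the maximum principle, $|\zeta^{-m}P((\zeta+\zeta^{-1})/2)|\le1$ for $|\zeta|\ge1$. Every complex $z$ equals $(\zeta+\zeta^{-1})/2$ for such a $\zeta$, and then $|z|\ge\sinh\ln|\zeta|\ge\ln|\zeta|$. Hence $|P(z)|\le e^{m|z|}$.

Cauchy's estimate at radius $q/m$ bounds the coefficient of $z^q$ by $(em/q)^q$. This coefficient, multiplied by $(q/(em))^q$, is thus a linear functional of norm at most one. Extend it to $C[-1,1]$ by Hahn–Banach and represent it by a measure. □

For $S\subseteq[n]$, write $w^S=\prod_{i\in S}w_i$. The monomials with $|S|\le\ell$ are orthogonal under $\mu$, and

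$$\|w^S\|_2^2=p_{|S|},\qquad p_j:=\binom\ell j\Big/\binom nj\le(\ell/n)^j.$$

Let $E_{j,v}(w)=\sum_{|S|=j}v^Sw^S$, and define

$$g_v=\eta\kappa_qE_{q,v},\qquad D_v(w)=\eta\int\prod_{i=1}^n(1+\rho v_iw_i)\,d\kappa(\rho).$$

The product expands as $\sum_{j\le\ell}\rho^jE_{j,v}(w)$. The signal left by a full trade is therefore

$$F_v:=g_v-D_v=-\eta\sum_{m<j\le\ell}\kappa_jE_{j,v}.\tag{9}$$

**Lemma 10.** *The following hold.*

(a) *Each of $g_v,D_v,F_v$ has supremum norm at most $2^\ell\eta\le\frac12$ and $L_2$ norm at most $\sigma$.*

(b) *$\|D_v\|_1\le\eta$. The number $\gamma:=\|g_v\|_1$ does not depend on $v$, and $A\eta\le\gamma\le\sigma$.*

(c) *For every $w$, we have $\mathbb E_vg_v(w)=\mathbb E_vD_v(w)=0$ and $\mathbb E_vF_v(w)^2\le\sigma^2$.*

(d) *For every $u:\mathcal W\to\mathbb R$, we have $\mathbb E_v\langle F_v,u\rangle^2\le\lambda^2\|u\|_2^2$.*

*Proof.* (a) The $E_{j,v}$ are orthogonal, with $\|E_{j,v}\|_\infty\le\binom\ell j$ and $\|E_{j,v}\|_2^2=\binom\ell j$. Use $|\kappa_j|\le1$ and (8).

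(b) The product defining $D_v$ is nonnegative and has mean one, so $\|D_v\|_1\le\eta$.

The variable $E=E_{q,v}(w)$ is distributed as the elementary symmetric polynomial of degree $q$ in $\ell$ independent uniform signs. Bonami's inequality for polynomials of degree $q$ in such signs states that $\|E\|_4\le3^{q/2}\|E\|_2$ (O'Donnell, 2014, Chapter 9). Hölder's inequality gives $\|E\|_2^3\le\|E\|_1\|E\|_4^2$. Thus

$$\|E\|_1\ge3^{-q}\binom\ell q^{1/2}\ge\big(\sqrt{\ell/q}\,/3\big)^q.$$

Multiplying by $\eta\kappa_q$ and using $3e<9$ gives $\gamma\ge A\eta$. The upper bound follows from (a).

(c) The characters $v^S$ are orthonormal, and $\kappa_0=0$. For fixed $w$, exactly $2^\ell$ of the monomials $w^S$ are nonzero.

(d) By (9) and Bessel's inequality,

$$\mathbb E_v\langle F_v,u\rangle^2=\eta^2\sum_{m<|S|\le\ell}\kappa_{|S|}^2\,p_{|S|}\Big\langle\frac{w^S}{\sqrt{p_{|S|}}},u\Big\rangle^2\le\lambda^2\|u\|_2^2.\qquad\square$$

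### B.2 Validity of the family

For $a\in[0,\bar X]$, the function $g_v-(a/\bar X)D_v$ is a convex combination of $g_v$ and $F_v$. Both laws in (1) are therefore probability distributions. Their $\ell_1$ distance is $(a/\bar X)\|D_v\|_1\le\varepsilon a$. The absorbing rows agree, so A2 holds. Assumption A3 holds by construction.

For A1L, set $\phi(\xi_\circ,\xi_\circ)=0$ and

$$\phi((w,y),\xi_\circ)=\frac{\mu(w)}2\Big(1,\big(yw^S/\sqrt{p_q}\big)_{|S|=q}\Big),\qquad \theta_v=\Big(1,\big(\eta\kappa_q\sqrt{p_q}\,v^S\big)_{|S|=q}\Big).$$

For absorbing $\xi$, set $\phi(\xi',\xi)=(\mathbf 1\{\xi'=\xi\},0,\dots,0)$. Pad all vectors with zeros to dimension $d$.

Then $P_0=\langle\phi,\theta_v\rangle$ and $\|\theta_v\|_2^2=1+\|g_v\|_2^2\le2$. The functions $1$ and $yw^S/\sqrt{p_q}$ are orthonormal under $\mathsf Q[0]$. Bessel's inequality gives $\|\psi_g(\xi_\circ)\|_2\le1$ for $0\le g\le1$. The normalization on absorbing rows is immediate.

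### B.3 What a bounded memory retains

Fix the learner's seed, including the randomness used to sample actions. Its trajectory in episode $k$ is then determined by $\mathsf m_{k-1}$ and the observation $z_k=(w_k,y_k)$. We may therefore run it on any sequence $z_1,\dots,z_K$. Consider the two laws

$$\mathbb Q_v=\mathsf Q[F_v]^{\otimes K},\qquad \mathbb Q_0=\mathsf Q[0]^{\otimes K}.$$

Write $\mathbb E_0$ for expectation under $\mathbb Q_0$. Let $\tau_{k,v}$ be the total variation distance between the laws of $\mathsf m_k$ under $\mathbb Q_v$ and $\mathbb Q_0$.

**Lemma 11 (Memory bound).** *For every $k\le K$, we have $\mathbb E_v\tau_{k,v}\le0.07$.*

*Proof.* Put $L=\lceil\sqrt{Bn}/\sigma\rceil$. By (8), $L\le2\sqrt{Bn}/\sigma$ and $L\sigma^2\le1$. Since $K\sigma^2\ge1$, also $L\le K$. Divide the first $k$ episodes into at most $2K/L$ consecutive blocks, each of length at most $L$.

*Step 1: one block.* Fix the memory at the start of a block, and let $\mathsf m$ be the memory at its end. The likelihood ratio of $\mathsf m$ under $\mathbb Q_v$ against $\mathbb Q_0$ is

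$$1+X_v=\mathbb E_0\Big[\prod_i(1+y_iF_v(w_i))\ \Big|\ \mathsf m\Big],$$

where $i$ ranges over the block. Expand the product as $1+U_v+R_v$, with $U_v=\sum_iy_iF_v(w_i)$. Terms indexed by different subsets of the block are orthogonal under $\mathbb Q_0$. Hence

$$\mathbb E_0R_v^2\le\sum_{j\ge2}\binom Lj\sigma^{2j}\le e^{L\sigma^2}-1-L\sigma^2\le L^2\sigma^4.\tag{10}$$

*Step 2: the linear term.* Let $\mathbf w=(w_i)_i$ and $\bar y_i=\mathbb E_0[y_i\mid\mathsf m,\mathbf w]$. For each fixed $\mathbf w$, the labels are independent uniform signs. Pinsker's inequality and this independence give

$$\tfrac12\mathbb E_0\big[\|\bar y\|_2^2\mid\mathbf w\big]\le\sum_iI_{\mathbf w}(y_i;\mathsf m)\le I_{\mathbf w}((y_i)_i;\mathsf m)\le B\ln2,$$

where $I_{\mathbf w}$ is mutual information under the conditional law.

Let $G_{ii'}=\mathbb E_v[F_v(w_i)F_v(w_{i'})]$, a matrix determined by $\mathbf w$. By Jensen's inequality,

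$$\mathbb E_v\mathbb E_0\big[\mathbb E_0[U_v\mid\mathsf m]^2\big]\le\mathbb E_0[\bar y^\top G\bar y]\le2B\,\mathbb E_0\|G\|_{\mathrm{op}}.\tag{11}$$

*Step 3: the Gram matrix.* The matrix $G$ is the Gram matrix of the vectors $\mathbf F(w_i)$, where

$$\mathbf F(w)=(2^{-n/2}F_v(w))_v\in\mathbb R^{2^n}.$$

Thus $\|G\|_{\mathrm{op}}=\|\sum_i\mathbf F(w_i)\mathbf F(w_i)^\top\|_{\mathrm{op}}$. Lemma 10(c) gives $\|\mathbf F(w)\|_2^2\le\sigma^2$. By Lemma 10(d), the operator $\mathcal T:u\mapsto\mathbb E_\mu[u\mathbf F]$ has norm at most $\lambda$. Therefore $\mathbb E_\mu[\mathbf F\mathbf F^\top]=\mathcal T\mathcal T^*$ has norm at most $\lambda^2$.

We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite matrices $Y_i$ of order $n'$ and norm at most $b$, it states that

$$\mathbb E\Big\|\sum_iY_i\Big\|_{\mathrm{op}}\le(e-1)\Big\|\sum_i\mathbb EY_i\Big\|_{\mathrm{op}}+b\ln n'.$$

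It gives $\mathbb E_0\|G\|_{\mathrm{op}}\le2L\lambda^2+n\sigma^2$. Combining this with (10) and (11), for every initial memory state,

$$\mathbb E_v\mathbb E_0X_v^2\le8BL\lambda^2+4Bn\sigma^2+2L^2\sigma^4.\tag{12}$$

*Step 4: all blocks.* The memory states at block boundaries form a Markov chain under both laws. Its likelihood ratio is $\Lambda_v=\prod_j(1+X_{v,j})$, where $X_{v,j}$ is the variable of Step 1 for block $j$. Under $\mathbb Q_0$, these variables are martingale differences. By (12), (6) and (7),

$$\Delta:=\mathbb E_v\mathbb E_0\sum_jX_{v,j}^2\le16KB\lambda^2+16K\sqrt{Bn}\,\sigma^3\le0.0032.$$

We claim that, pointwise,

$$(1-\Lambda_v)_+\le\Big|\sum_jX_{v,j}\Big|+4\sum_jX_{v,j}^2.$$

If some $X_{v,j}<-\frac12$, the right side exceeds one. Otherwise the claim follows from $1-\Lambda_v\le-\ln\Lambda_v$ and the bound $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$.

The total variation distance between the two chains is $\mathbb E_0(1-\Lambda_v)_+$. Orthogonality of martingale differences now gives $\mathbb E_v\tau_{k,v}\le\sqrt\Delta+4\Delta<0.07$. □

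### B.4 Proof of Proposition 8

It suffices to bound the regret averaged over $v$, for each fixed seed. Define $J_v(0)=0$ and

$$J_v(a^{(v')})=\big\langle g_v-(a^{(v')}/\bar X)D_v,\ \mathrm{sgn}\,g_{v'}\big\rangle.$$

By (1) and (2), the actual value of the first action $a$ is

$$\tfrac{H-1}2\big(1+J_v(a)-\mathbf 1\{a=0\}\big).$$

Lemma 10 and $\gamma\ge4\eta$ give

$$J_v(a^{(v)})\ge\tfrac34\gamma,\qquad |J_v(a)|\le\tfrac54\gamma,\qquad \mathbb E_vJ_v(a)=0\ \text{ for each fixed }a.\tag{13}$$

Let $\mathbb P_v$ be the actual law of $z_1,\dots,z_K$. Let $a_k$ be the first action of episode $k$, and let $n_v$ be the expected number of episodes with $a_k=0$ under $\mathbb P_v$. The average expected regret $\mathcal R$ satisfies

$$\mathcal R\ge\frac{H-1}2\Big(\tfrac34\gamma K+\mathbb E_vn_v-\sum_k\mathbb E_v\mathbb E_{\mathbb P_v}J_v(a_k)\Big).\tag{14}$$

*Case 1: $\mathbb E_vn_v\ge\gamma K$.* By (13), the bracket in (14) is at least $\gamma K/2$.

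*Case 2: $\mathbb E_vn_v<\gamma K$.* After action $a$, the observation has law $\mathsf Q[F_v+tD_v]$, where $t=1-a/\bar X$. Since $|F_v|\le\frac12$,

$$\mathrm{KL}\big(\mathsf Q[F_v+tD_v]\,\big\|\,\mathsf Q[F_v]\big)\le t^2\,\mathbb E_\mu\frac{D_v^2}{1-F_v^2}\le\tfrac43t^2\sigma^2.$$

The middle expression is the $\chi^2$ divergence. We have $t=1$ at the zero action and $0\le t\le\eta$ otherwise. The chain rule, the inequalities $\eta^2\le\gamma\le\sigma$, and (7) give

$$\mathbb E_v\mathrm{KL}(\mathbb P_v\|\mathbb Q_v)\le\tfrac43\sigma^2(\gamma K+\eta^2K)\le\tfrac83K\sigma^3\le\tfrac83\cdot10^{-4}.$$

By Pinsker's and Jensen's inequalities, $\mathbb E_v\mathrm{TV}(\mathbb P_v,\mathbb Q_v)\le0.012$.

The action $a_k$ is a function of $\mathsf m_{k-1}$. By Lemma 11 and the triangle inequality, its laws under $\mathbb P_v$ and $\mathbb Q_0$ are within total variation $1/10$ on average over $v$. Its law under $\mathbb Q_0$ does not depend on $v$, so (13) gives $\mathbb E_v\mathbb E_0J_v(a_k)=0$. The range of $J_v$ has length at most $5\gamma/2$. Hence

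$$\mathbb E_v\mathbb E_{\mathbb P_v}J_v(a_k)\le\gamma/4,$$

and the bracket in (14) is again at least $\gamma K/2$.

In both cases, $\mathcal R\ge(H-1)\gamma K/4\ge A\eta HK/8$. □

### B.5 Choice of parameters

In each application $1\le q<n$, so $n\le\binom nq<d$. We also use $\binom nq\le(en/q)^q$. The spaces satisfy $|\Xi|\le1+2\cdot3^n$ and $|\mathcal X|=|\mathcal A|=1+2^n$.

*Proof of Theorem 3.* Choose an integer $R_2$ so large that $R_1=\lceil(2N+1)\log_2(6R_2)\rceil$ satisfies

$$R_1\le R_2,\qquad \frac{\sqrt{R_2}}{9R_1}\ge(6R_2)^{(1-\delta)/2}.$$

This is possible because $R_1$ grows logarithmically in $R_2$. Let $q$ be the largest integer with $(6R_2)^q<d$, and set

$$m=R_1q,\qquad \ell=R_2q,\qquad n=2\ell,\qquad B=d^N.$$

For large $d$ we have $q\ge1$, $\binom nq\le(6R_2)^q<d$, and

$$A\ge\Big(\frac d{6R_2}\Big)^{(1-\delta)/2}\ge8d^{1/2-\delta}.$$

Condition (6) holds for large $d$, because

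$$KB\lambda^2\le d^{2N}2^{-R_1q}\le d^{2N}(6R_2/d)^{2N+1}.$$

Take $C=2N+R_2+1$. Since $8^{\ell/2}\le d^{R_2}$,

$$K\sqrt{Bn}\,\sigma^3=K\eta^2\sqrt{Bn}\,8^{\ell/2}\eta\le d^{(3N+1)/2+R_2-C}\le1/d,$$

which gives (7). Finally, $3^n=9^{R_2q}\le d^{R_2}$ bounds the sizes of the spaces. Apply Proposition 8. □

*Proof of Theorem 4.* Put $R_1=2(N+C+1)$ and $R_2=(18R_1)^2$. Let $q$ be the largest integer with $4^{R_2q}<d$, and set

$$m=R_1q,\qquad \ell=R_2q,\qquad n=2^{R_2}\ell,\qquad B=\lfloor K^{1-\delta}\rfloor.$$

For large $d$ we have $q\ge1$ and $\binom nq\le(eR_22^{R_2})^q\le4^{R_2q}<d$. With $c=1/(3R_2)$, we also have

$$A=2^q\ge\tfrac12d^{1/(2R_2)}\ge8d^c.$$

Condition (6) holds for large $d$, because

$$KB\lambda^2\le d^{N+C}2^{-R_1R_2q}\le d^{N+C}(4^{R_2}/d)^{N+C+1}.$$

For (7), use $8^\ell\le d^{3/2}$ and $C\delta\ge3N+4$:

$$\big(K\sqrt{Bn}\,\sigma^3\big)^2=(K\eta^2)^3\,\frac BK\,n\,8^\ell\le d^{3N-C\delta+5/2}\le d^{-3/2}.$$

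Since $n=O_{N,\delta}(\log d)$, the spaces have polynomial size. Apply Proposition 8. □

*Proof of Corollary 5.* Theorems 1 and 2 give the two attainable pairs. For the converses, take $N=2p+2$ and $K\eta^2=d^N$. In both applications below $\mathcal L=O(\log d)$, so

$$(d\mathcal L)^p\sqrt K=(d\mathcal L)^pd^{-p-1}\eta K=o(\eta K).$$

Suppose that $\nu=0$. For large $d$ the method uses at most $d^N$ bits. Theorem 3, with $\eta=d^{-C}$, gives $d^{1/2-\delta}=O(d^\alpha\log^pd)$. Since $\delta$ is arbitrary, $\alpha\ge\frac12$.

Suppose that $\nu<1$, and apply Theorem 4 with $\delta=(1-\nu)/2$. Since $d^N\le K^\delta$, the method uses at most $d^NK^\nu\le K^{1-\delta}$ bits for large $d$. Thus $d^c=O(d^\alpha\log^pd)$, which forces $\alpha>0$. □

*Proof of Proposition 6.* The hypothesis implies $d\ge72^2$. Take $q=1$, $\ell=\lfloor(d-1)/2\rfloor\ge d/4$, $n=2\ell$, and the stated $m$. Then $m\le\ell$ and $A\ge\sqrt d/(18m)\ge4$.

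The definition of $m$ gives $BK\eta^2\le10^{-4}2^m$, which is (6). Moreover,

$$K\sqrt{Bn}\,\sigma^3\le10^{-4}\,2^m\sqrt d\;2^{3d/4}\,2^{-d}\le10^{-4},$$

which is (7). Apply Proposition 8. □
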